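# Functions Computed by Monotone Layered Circuits: Equivalence of Architectures at All Depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Boolean circuits with shared and with independently drawn connections compute the same distribution of functions when the width $N$ tends to infinity at fixed depth. We consider noiseless circuits built from one monotone gate, such as majority, AND, OR, NAND or NOR, with fixed fan-in and a fixed number of inputs. For these we prove the equivalence uniformly over all depths and all ways of sharing connections between layers, with total variation error $O(N^{-c})$, and we identify the common distribution. On inputs that start at the unstable fixed point of the gate, it crosses over at logarithmic depth from the infinite-width prediction to the sign pattern of an explicit Gaussian vector. Among two-input gates, the equivalence of recurrent and layer-dependent circuits at all depths fails exactly for XOR and XNOR.

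---

A random layered circuit defines a probability distribution on Boolean functions. For random formulas, in which no gate output is used twice, this distribution was studied by Savický [1] and by Brodsky and Pippenger [2]. Mozeika, Li and Saad [3] obtained it for wide circuits and neural networks by a generating functional calculation. Their central result is that it does not change when one set of connections is reused in every layer.

That result takes the width $N$ to infinity before the depth $L$. For circuits, the ancestor-tree argument for Boolean networks [4,5] extends it to depths up to a small multiple of $\log N$. Beyond this range a recurrent circuit keeps meeting wires that it has already used. Mozeika, Saad and Raymond [6] expected recurrent and layered threshold circuits to agree at least for nonzero initial magnetization. This leaves out the balanced case, in which majority gates generate all Boolean functions.

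For dense networks, Gaussian limits with weight sharing are known at fixed depth [7], with rates [8]. They need not persist as the depth grows: linear recurrences leave their infinite-width limit at depth of order $\sqrt N$, much earlier than networks with independent layers [9]. Circuits with independent layers are Markov chains and can be followed for long times [10,11], and it is known that noise near an unstable fixed point of a Markov process can act as a random initial condition [12]. Fixed connections are harder to treat. For majority dynamics on undirected random graphs, the recent theorem of Goel and Sah [13] requires polynomially large degrees, for which a bounded number of rounds suffices.

Here we remove the restriction on depth for circuits built from a monotone gate. The equivalence holds at finite width with a polynomial error, and for every pattern of connection sharing. It continues to hold at depths where the infinite-width distribution is no longer correct, and we find the distribution that replaces it.

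*Framework.*—Bits take values in $\{0,1\}$. A Boolean function of $n$ variables is a vector $f\in\{0,1\}^\Gamma$, where $\Gamma$ is the set of $2^n$ input patterns. Every layer has $N$ nodes. The nodes of layer $0$ receive independent functions $S_i^0$ from a fixed law $\nu$. In [3], $\nu$ is uniform on the entries of an input vector such as $(\vec s,\neg\vec s,1,0)$. We allow any $\nu$, and write $p_\gamma=\nu(f_\gamma=1)$.

A *wiring* is an array $\omega(i,a)$, $i\le N$, $a\le k$, of independent uniform nodes. Let $\omega_1,\omega_2,\dots$ be wirings, independent of each other and of layer $0$. An *architecture* is a deterministic map $\sigma$ that assigns to each layer $l\ge1$ the wiring $\omega_{\sigma(l)}$. Given a gate $\alpha:\{0,1\}^k\to\{0,1\}$, the circuit computes

$$S^l_{i,\gamma}=\alpha\big(S^{l-1}_{\omega_{\sigma(l)}(i,1),\gamma},\dots,S^{l-1}_{\omega_{\sigma(l)}(i,k),\gamma}\big).$$

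The recurrent architecture has constant $\sigma$, and the layer-dependent one has $\sigma(l)=l$.

Let $\mu^L$ be the empirical distribution of the functions $S^L_1,\dots,S^L_N$. The function computed at an output node has law $P^L_{N,\sigma}=\mathbb E\mu^L$. Let $\mathcal T\mu$ be the law of $\alpha$ applied to $k$ independent functions of law $\mu$. The result of [3] is that, at fixed $L$ and in both architectures, $P^L_{N,\sigma}$ tends to

$$P^L=\mathcal T^L\nu .$$

We call a gate *monotone* if it is nondecreasing in all arguments or nonincreasing in all arguments. Distances $\|\cdot\|$ between laws are in $\ell^1$.

*Equivalence of architectures.*—Our main result is the following. All proofs are in the Supplemental Material.

**Theorem 1.** *Let $\alpha$ be monotone. There are $C,c>0$, depending only on $\alpha$ and $\nu$, such that for all $N$ and all architectures $\sigma,\sigma'$,*

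$$\sup_{L\ge0}\big\|P^L_{N,\sigma}-P^L_{N,\sigma'}\big\|\le CN^{-c}.$$

At fixed depth the equivalence holds for every gate. Uniformity in depth does need a hypothesis, and for fan-in two we determine it exactly.

**Proposition 2.** *Let $k=2$, and let $\sigma,\sigma'$ be the recurrent and layer-dependent architectures. If $\alpha$ is neither XOR nor XNOR, the supremum in Theorem 1 tends to zero as $N\to\infty$. For XOR and XNOR its lower limit is positive whenever some $p_\gamma$ lies in $(0,1)$.*

To prove Theorem 1 we pin a set of nodes to $1$, or to $0$, in all layers. The two pinned circuits enclose the original one and do not depend on the wires of the pinned nodes. These wires therefore act as fresh samples at any depth. The main work is to show that the effect of pinning stays below the natural fluctuations of the circuit, although both are amplified exponentially.

The argument is a form of the cavity method. Its variance estimate follows the leave-out arguments of algorithmic stability [14], and its treatment of the first layers uses node histories, as do [13,15].

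*Functions computed at large depth.*—Suppose that $\alpha$ is monotone and depends on at least two arguments. Let $g(p)$ be its mean on independent Bernoulli$(p)$ bits. By an inequality of Moore and Shannon [16], $g$ has at most one fixed point $p^*\in(0,1)$, and there $\lambda=|g'(p^*)|>1$.

Call a pattern *critical* if $p_\gamma=p^*$, and let $\Gamma_*$ be the set of critical patterns. It is empty if $p^*$ does not exist. Two critical patterns are *twins* if their bits are equal $\nu$-almost surely, or if they are complementary $\nu$-almost surely and $\alpha$ is self-dual. Such a relation persists at every node of the circuit. We therefore keep one pattern from each class of twins, which loses no information.

Let $Z$ be a centered Gaussian vector on $\Gamma_*$ with covariance

$$\Sigma_{\gamma\gamma'}=\sum_{l\ge0}\lambda^{-2l}\,\mathrm{Cov}_{P^l}(f_\gamma,f_{\gamma'}),\tag{1}$$

and put $Z_\gamma=0$ outside $\Gamma_*$. With arguments clipped to $[0,1]$, define

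$$Q_N^L=\mathbb E\bigotimes_\gamma \mathrm{Bernoulli}\Big(g^{\circ L}\big(p_\gamma+Z_\gamma/\sqrt N\big)\Big).\tag{2}$$

**Theorem 3.** *Let $\alpha$ be monotone and depend on at least two arguments, and remove twins. There are $\varepsilon,c,C>0$, depending only on $\alpha$ and $\nu$, such that for all $N$ and $\sigma$:*

1. *$\|P^L_{N,\sigma}-P^L\|\le CN^{-c}$ for $L\le\varepsilon\log N$;*
2. *$\|P^L_{N,\sigma}-Q^L_N\|\le CN^{-c}$ for $L\ge\varepsilon\log N$;*
3. *with probability at least $1-CN^{-c}$, in each layer $L\ge C\log N$ all nodes compute the same function.*

The Gaussian term in Eq. (2) becomes visible at depth

$$L_N=\frac{\log N}{2\log\lambda}.$$

**Corollary 4.** *In the setting of Theorem 3, suppose that $\Gamma_*\neq\emptyset$ and let $N\to\infty$. If $L-L_N\to-\infty$, then $\|P^L_{N,\sigma}-P^L\|\to0$. If $L-L_N\to+\infty$, with $L$ even when $\alpha$ is nonincreasing, then the output bits on $\Gamma_*$ converge in law to $(\mathbf 1[Z_\gamma>0])_{\gamma\in\Gamma_*}$.*

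For the three-input majority gate MAJ3, $\lambda=3/2$. The formula obtained by unrolling the circuit to depth $L_N$ then has about $N^{1.35}$ leaves, so the crossover lies well outside the tree regime.

*Entropy of the computed functions.*—Consider MAJ3 with input vector $(\vec s,\neg\vec s,1,0)$. All patterns are critical and there are no twins. At infinite width the distribution tends to the uniform one [1], and its entropy was found numerically to increase with depth [3]. At large finite width this increase is followed by a fall. Write $\mathcal H$ for Shannon entropy and $h_2$ for the binary entropy function.

**Corollary 5.** *For these circuits, fix $n\ge2$ and let $N\to\infty$, with any architecture. If $L\to\infty$ and $L-L_N\to-\infty$, then $\mathcal H(P^L_{N,\sigma})\to2^n\log2$. If $L-L_N\to+\infty$, the entropy tends to a limit satisfying*

$$\mathcal H_\infty\le\log2+(2^n-1)\,h_2(e_n)<2^n\log 2,$$

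*where $e_n<1/2$ and $e_n\le\sqrt{5/(3n+3)}$.*

The final entropy per input pattern is thus $O(n^{-1/2}\log n)$. Sufficiently deep majority circuits favor functions of low sensitivity, even though the gate and the inputs are balanced.

In summary, for a monotone gate the sharing of connections has a vanishing effect on the distribution of computed functions, uniformly in depth. The limits of large width and large depth need not commute, but they fail to commute in the same way for all architectures. We have kept $n$ and $k$ fixed and have not optimized $c$. Dense networks, noisy gates and random mixtures of gates are not covered.

---

# Supplemental Material

## I. Notation and Reductions

Constants $C,c>0$ depend only on $\alpha$ and $\nu$ and may change from line to line. We assume $N$ is large, since small $N$ can be absorbed into $C$. An event has *overwhelming probability* if it fails with probability $O(N^{-b})$ for every fixed $b$. All estimates are uniform in $\sigma$.

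We use two published results.

* **Hoeffding's inequality [17].** The mean of $r$ bits, independent or sampled without replacement, exceeds its expectation by $\eta$ with probability at most $e^{-2r\eta^2}$. The same holds for the lower tail.
* **The Berry–Esseen theorem [18].** Take $N$ independent copies of a fixed bounded centered random vector with nonsingular covariance. Their sum divided by $\sqrt N$ and the Gaussian vector with that covariance give every convex set the same probability up to $CN^{-1/2}$.

If $\alpha$ is constant, all layers after layer $0$ are deterministic. If it depends on one argument, each output is a copy or complement of one initial function, selected independently of layer $0$. In both cases $P^L_{N,\sigma}=P^L$, and Theorem 1 holds. In Secs. II–IV we therefore work under the assumptions of Theorem 3. We also discard patterns with $p_\gamma\in\{0,1\}$, whose bits are deterministic.

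If $\alpha$ is nondecreasing, put $\alpha_l=\alpha$. If it is nonincreasing, complement all odd layers. Layer $l+1$ is then obtained from layer $l$ by the gate $\alpha_l(z)=1-\alpha(z)$ for even $l$, and $\alpha_l(z)=\alpha(1-z)$ for odd $l$. In either case each $\alpha_l$ is nondecreasing and preserves the constant layers $0$ and $1$. We use this convention for $S^l$, $\mu^l$ and $P^l$. It leaves Eq. (1) unchanged.

Let $g_l$ and $\mathcal T_l$ be the maps associated with $\alpha_l$. Extend $g_l$ by $0$ below $0$ and by $1$ above $1$. Put

$$G_l=g_{l-1}\circ\dots\circ g_0,\qquad p_l^*=G_l(p^*),\qquad m^l_\gamma=\frac1N\sum_iS^l_{i,\gamma}.$$

Then $G_2=g\circ g$, $p_l^*\in\{p^*,1-p^*\}$, and $G_L$ replaces $g^{\circ L}$ in Eq. (2). We omit $\gamma$ when only one pattern is involved.

## II. Dynamics at Infinite Width

### A. One pattern

Expand the gate as

$$\alpha_l(z)-g_l(p)=\sum_{\emptyset\ne J\subseteq[k]}\hat\alpha_J(p)\prod_{j\in J}(z_j-p).\tag{3}$$

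The following facts are classical [16].

**Lemma 1.** *The map $G_2$ has no fixed point in $(0,1)$ other than $p^*$, and $g_l'(p_l^*)=\lambda>1$. Every other orbit in $(0,1)$ tends to an endpoint. If $p^*$ exists, orbits above it tend to $1$ and orbits below it tend to $0$. If $0$ is such a limit, then $g_l(p)\le Cp^2$ for all $l$ of at least one parity. The symmetric statement holds at $1$.*

*Proof.* Put $v=p(1-p)$. The discrete derivatives of $\alpha_l$ take values in $\{0,1\}$, so they equal their squares. Orthogonality in Eq. (3) gives

$$v\,g_l'(p)=\sum_J|J|\hat\alpha_J^2v^{|J|}>\sum_J\hat\alpha_J^2v^{|J|}=g_l(p)(1-g_l(p)).$$

The inequality is strict because a Boolean function that depends on two arguments is not affine. Thus $g_l$ and $G_2$ have derivative greater than one in the coordinate $\log(p/(1-p))$. Hence $G_2$ has at most one interior fixed point, it is repelling, and other orbits move monotonically to the endpoints as stated.

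An increasing $g$ has the same fixed points as $g\circ g$, and a decreasing $g$ always has an interior fixed point. This identifies the fixed point with $p^*$. The equality $g_l'(p^*_l)=|g'(p^*)|$ follows from the definition of $\alpha_l$.

Finally, $g_l'(0)$ counts the unit vectors on which $\alpha_l=1$. If it is nonzero, then $\alpha_l(z)\ge z_j$ for some $j$, so $g_l(p)\ge p$. This cannot hold for both parities if an interior orbit tends to $0$. ∎

In particular, an orbit that is a fixed distance from the repelling fixed points comes within $1/N$ of its endpoint in $O(\log\log N)$ steps.

**Lemma 2.** *Fix a sufficiently small $\delta>0$. Let $0<|\xi|\le\delta$ and $x_l=G_l(p^*+\xi)$, and let $t$ be the first time that $u_l=|x_l-p_l^*|$ exceeds $\delta$. Then*

$$x_l-p_l^*=\lambda^l\xi\,(1+O(u_l)),\qquad l\le t.\tag{4}$$

*For a sequence $(y_l)_{l\ge l_0}$, put $\eta_{l_0}=|y_{l_0}-x_{l_0}|$ and $\eta_{l+1}=|y_{l+1}-g_l(y_l)|$. If $\beta$ is sufficiently small and*

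$$\sum_l\lambda^{-l}\eta_l\le\beta|\xi|,\qquad \sup_l\eta_l\le\beta,$$

*then $\sup_l|y_l-x_l|\le C\beta$. For the orbit of a fixed noncritical $x_0\in(0,1)$, the second condition alone suffices.*

*Proof.* Before time $t$ we have $u_{l+1}=\lambda u_l(1+O(u_l))$. So $u_l$ grows geometrically and $\sum_{j<l}u_j\le Cu_l$. Multiplying these relations gives Eq. (4).

Put $e_l=|y_l-x_l|$. While $l<t$ and $e_l\le u_l$,

$$e_{l+1}\le\lambda(1+Cu_l)e_l+\eta_{l+1}.$$

Induction gives $e_l\le C\beta\lambda^l|\xi|\le C'\beta u_l\le u_l$ up to time $t$. A bounded number of further steps takes $x_l$ well inside a neighborhood of its endpoint on which $G_2$ has Lipschitz constant at most $1/2$. Those steps cost a constant factor, and afterwards contraction keeps $e_l\le C\beta$. A fixed noncritical orbit needs only this last argument. ∎

### B. Several patterns

For a law $\mu$ with means $m_\gamma$ and a set $\Lambda$ of patterns, put

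$$\chi_\Lambda(\mu)=\mathbb E_\mu\prod_{\gamma\in\Lambda}(f_\gamma-m_\gamma).$$

Expanding the indicator of a function in these products shows that

$$\Big\|\mu-\bigotimes_\gamma\mathrm{Bernoulli}(m_\gamma)\Big\|\le C\max_{|\Lambda|\ge2}|\chi_\Lambda(\mu)|.\tag{5}$$

Also,

$$|\chi_\Lambda(\mu)|\le2m_\gamma(1-m_\gamma)\qquad(\gamma\in\Lambda).\tag{6}$$

For a small constant $\kappa>0$, let $|\mu|_\Lambda$ be the maximum of $\kappa^{|\Lambda'|}|\chi_{\Lambda'}(\mu)|$ over $\Lambda'\subseteq\Lambda$ with $|\Lambda'|\ge2$. The next lemma adapts the Fourier argument of [1,2].

**Lemma 3.** *There are $\kappa,\delta>0$ and $\theta<1$ such that the following holds for $\Lambda\subseteq\Gamma_*$ with $|\Lambda|\ge2$. Always $|\mathcal T_l\mu|_\Lambda\le C|\mu|_\Lambda$. If $|\mu|_\Lambda\le2\delta$ and $|m_\gamma-p_l^*|\le2\delta$ on $\Lambda$, then $|\mathcal T_l\mu|_\Lambda\le\theta|\mu|_\Lambda$. Moreover, $\chi_\Lambda(P^l)\to0$ for every set $\Lambda$ of at least two patterns, critical or not.*

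*Proof.* Multiply the expansions (3) over $\gamma\in\Lambda$ and take expectations. A choice of sets $(J_\gamma)$ contributes its coefficients times $\prod_j\chi_{\{\gamma:\,j\in J_\gamma\}}(\mu)$. Unless all $J_\gamma$ are equal, one of these index sets is a nonempty proper subset of $\Lambda$. Singletons contribute zero. Hence

$$\chi_\Lambda(\mathcal T_l\mu)=\sum_J\chi_\Lambda(\mu)^{|J|}\prod_{\gamma\in\Lambda}\hat\alpha_J(m_\gamma)+O\Big(\max_{\Lambda'\subsetneq\Lambda,\ |\Lambda'|\ge2}|\chi_{\Lambda'}(\mu)|\Big),\tag{7}$$

with no error term when $|\Lambda|=2$. This gives the first bound.

Put $v=p^*(1-p^*)$ and $w_J=\hat\alpha_J(p_l^*)v^{(|J|-1)/2}$. The values $|w_J|$ do not depend on $l$, and $\sum_Jw_J^2=1$. The weight $\theta_0=\sum_{|J|=1}w_J^2$ lies in $(0,1)$, because $\lambda>0$ and the gate is not affine. At $m_\gamma=p_l^*$, the linear coefficient in Eq. (7) is at most $\theta_0$ in absolute value. Applying Eq. (7) to each subset of $\Lambda$ gives the contraction factor

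$$\theta_0+C\kappa+C\delta\kappa^{-|\Lambda|}.$$

This is below one if we choose first $\kappa$ and then $\delta$ small.

For the last claim, Eq. (6) and Lemma 1 settle the case where $\Lambda$ contains a noncritical pattern. Otherwise put $\rho_l=\chi_\Lambda(P^l)/v^{|\Lambda|/2}$ and use induction on $|\Lambda|$. Equation (7) becomes

$$\rho_{l+1}=\sum_Jw_J^{|\Lambda|}\rho_l^{|J|}+o(1).\tag{8}$$

For $|\Lambda|=2$ this is exact, and $|\rho_{l+1}|\le\theta_0|\rho_l|+(1-\theta_0)\rho_l^2$. So $\rho_l\to0$ once $|\rho_l|<1$. The case $\rho_0=1$ describes twins. If $\rho_0=-1$, the bits are complementary and $p^*=1/2$. Then $|\rho_1|<1$ unless $w_J=0$ for all even $|J|$, in which case the gate is self-dual and the patterns are again twins.

For $|\Lambda|\ge3$, the bits in $\Lambda\setminus\{\gamma\}$ are asymptotically independent by induction. Cauchy–Schwarz, separating $\gamma$ from the rest, gives $\bar\rho=\limsup|\rho_l|\le1$. Equation (8) then gives $\bar\rho\le\bar\rho\max_J|w_J|$. Since $\max_J|w_J|<1$, we get $\bar\rho=0$. ∎

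By Eq. (5), the marginal of $P^l$ on $\Gamma_*$ approaches a product of Bernoulli$(p_l^*)$ laws. Its nonzero masses are therefore bounded below by a constant $b_0>0$, uniformly in $l$. It also follows that $\Sigma$ is positive definite.

## III. Circuits with Pinned Nodes

For a set $A$ of nodes, let $S^{l,+,A}$ be the circuit in which the nodes of $A$ are set to $1$ in all layers $l\ge1$ and for all patterns. Define $S^{l,-,A}$ in the same way with $0$. For $A\subseteq B$, monotonicity gives

$$S^{l,-,B}\le S^{l,-,A}\le S^l\le S^{l,+,A}\le S^{l,+,B}.$$

For one pattern, let $m_A^{l,\pm}$ be the densities of ones in these circuits, and put

$$d_A^l=m_A^{l,+}-m_A^{l,-},\qquad M_K^l=\max_{|A|\le K}m_A^{l,+}.$$

Note that $d_A^0=0$. The model is invariant under relabeling the nodes in all layers at once, so the joint law of $m_A^{l,\pm}$ depends on $A$ only through $|A|$.

**Lemma 4.** *The following hold for every architecture and every $l$.*

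*(a) Let $A\subset B$ and $|B\setminus A|=r$. With probability at least $1-4e^{-2r\eta^2}$,*

$$g_l(m_B^{l,-})-\tfrac{|A|}N-2\eta\le m_A^{l+1,-}\le m_A^{l+1,+}\le g_l(m_B^{l,+})+\tfrac{|A|}N+2\eta .$$

*(b) Let $s\ge1$ be an integer, $|A|=K$ and $|B|=K+s$. Then, for $b\ge0$,*

$$\|d_A^{l+1}\|_{L^s}\le\big\|g_l(m_B^{l,+})-g_l(m_B^{l,-})\big\|_{L^s}+\tfrac{K+s}N,\tag{9}$$

$$\mathbb E\big[(m_A^{l+1,+})^s;\ M^l_{K+s}\le b\big]\le\big(g_l(b)+\tfrac{K+s}N\big)^s,\tag{10}$$

$$\mathbb P\big(S_i^{l+1}=1,\ M_1^l\le b\big)\le g_l(b).\tag{11}$$

*(c) If $\varphi:\{0,1\}^\Gamma\to[0,1]$ depends only on the patterns in $\Lambda$, then*

$$\mathbb E\big(\mu^{l+1}(\varphi)-\mathcal T_l\mu^l(\varphi)\big)^2\le\frac1N+4k\sum_{\gamma\in\Lambda}\mathbb E\,d^l_{\{1,2\},\gamma}.$$

*Proof.* For $i\in B$, let $U_i^\pm$ be the result of applying $\alpha_l$ to the values of $S^{l,\pm,B}$ at the nodes $\omega_{\sigma(l+1)}(i,a)$, $a\le k$. Condition on layer $0$ and on all wires of nodes outside $B$. This determines both circuits pinned on $B$. The pairs $(U_i^-,U_i^+)$ are then independent, with means $g_l(m_B^{l,\pm})$, and

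$$U_i^-\le S_i^{l+1,-,A}\le S_i^{l+1,+,A}\le U_i^+\qquad(i\in B\setminus A).\tag{12}$$

(a) The bits $S_i^{l+1,+,A}$, $i\notin A$, are exchangeable. Given their sum, those in $B\setminus A$ form a sample without replacement. Except with probability $e^{-2r\eta^2}$, their mean is at least $m_A^{l+1,+}-|A|/N-\eta$. By Eq. (12), it is at most $g_l(m_B^{l,+})+\eta$, with the same exceptional probability. The lower bound is symmetric.

(b) Write $(d_A^{l+1})^s$ as an average over tuples $(i_1,\dots,i_s)$ of products of disagreement indicators. Call an entry *new* if it lies outside $A$ and differs from all earlier entries. For each tuple choose a set $B$ of size $K+s$ that contains $A$ and the tuple. Put $D=g_l(m_B^{l,+})-g_l(m_B^{l,-})$, whose law does not depend on this choice.

By Eq. (12), a tuple with $j$ new entries contributes at most $\mathbb ED^j$. At each position at most $K+s$ entries are not new. The average is therefore at most $\mathbb E(D+(K+s)/N)^s$, and Minkowski's inequality gives Eq. (9).

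For Eq. (10), use the same expansion with $U_i^+$. In each term, replace the event $M^l_{K+s}\le b$ by the larger event $m_B^{l,+}\le b$, which is determined by the conditioning. Taking $A=\emptyset$ and $B=\{i\}$ gives Eq. (11).

(c) Put $V_i=\varphi(S_i^{l+1})-\mathcal T_l\mu^l(\varphi)$. By exchangeability, the left side is at most $1/N+|\mathbb EV_1V_2|$. Take $B=\{1,2\}$, and define $\tilde V_i$ by using $S^{l,+,B}$ in place of layer $l$ in both terms of $V_i$. Under the conditioning, $\tilde V_1$ and $\tilde V_2$ are independent and centered.

Let $F$ be the set of nodes of layer $l$ at which the two circuits pinned on $B$ differ on $\Lambda$. It does not depend on the wires of $B$, and outside $F$ we have $S^l=S^{l,+,B}$ on $\Lambda$. Each of the two terms of $V_i$ thus changes by at most $k\,\mathbb E|F|/N$ in mean absolute value. Since $|V_i|,|\tilde V_i|\le1$, we obtain $|\mathbb EV_1V_2|\le4k\,\mathbb E|F|/N$, as required. ∎

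## IV. Dynamics at Finite Width

### A. The first layers

**Lemma 5.** *For a sufficiently small $\varepsilon>0$, put $T_0=\lfloor\varepsilon\log N\rfloor$. Then part 1 of Theorem 3 holds. Moreover, on an enlarged probability space there are independent vectors $Y_i^l\in\{0,1\}^{\Gamma_*}$, distributed as the marginals of $P^l$, with the following property. For $\gamma\in\Gamma_*$ put*

$$\xi_\gamma=\frac1N\sum_{i=1}^N\sum_{l\ge0}\lambda^{-l}(Y^l_{i,\gamma}-p_l^*).\tag{13}$$

*With probability at least $1-CN^{-c}$,*

$$\lambda^{-T_0}\big|m_\gamma^{T_0}-G_{T_0}(p^*+\xi_\gamma)\big|\le N^{-1/2-c}.\tag{14}$$

*Proof. Step 1: ancestors.* The *history* of node $i$ is $(S_i^0,\dots,S_i^l)$. Its ancestors are reached from $i$ by following the words

$$(\sigma(j),a_1),\dots,(\sigma(j-t+1),a_t),\qquad 0\le t\le j\le l,$$

in which each letter names a wiring and an argument of the gate. These words form a prefix-closed set of size at most $4k^l$. Explore them from nodes $1$ and $2$ in order of length. Until a node is repeated, each new word uses an unrevealed wire. A repetition thus has probability at most $32k^{2l}/N$.

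Without a repetition, $S_i^j$ is a complete formula of depth $j$ in distinct initial values. Different $j$ use words of different lengths, hence disjoint initial values. The two histories are then independent, with law

$$\pi_l=P^0\otimes\dots\otimes P^l.$$

This proves part 1 for small $\varepsilon$.

For the rest of the proof, restrict all functions to $\Gamma_*$. Let $\hat\pi_l$ be the empirical law of histories. There are at most $C^{l+1}$ histories, so the two-node estimate gives $\mathbb E\|\hat\pi_l-\pi_l\|\le C_1^{l+1}N^{-1/2}$ for some constant $C_1$. Choose $\varepsilon$ so that $C_1^{T_0+1}$, $b_0^{-T_0-1}$ and $\lambda^{T_0}$ are at most $N^{0.01}$. The events

$$E_l=\{\|\hat\pi_l-\pi_l\|\le N^{-0.45}\}$$

decrease with $l$, and $\mathbb P(E_{T_0})\ge1-N^{-0.04}$.

*Step 2: the conditional law of the next layer.* Condition on layers $0,\dots,l$. This imposes one constraint on the wires of each node, namely that they reproduce its history. The wires of different nodes therefore remain independent.

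Introduce an extra node with a fresh initial value and fresh wires, shared according to $\sigma$, that reads the given layers. Let $\tilde\pi_{l+1}$ be the law of its history, and $\tilde\pi_l$ the marginal up to layer $l$. Then the $S_i^{l+1}$ are conditionally independent, and a node with history $\tau$ has next value distributed as $\tilde\pi_{l+1}(\cdot\mid\tau)$.

The extra node reads at most $k(l+1)$ independent samples from $\hat\pi_l$. With samples from $\pi_l$ instead, its history would have law $\pi_{l+1}$. So for $l<T_0$, on $E_l$,

$$\|\tilde\pi_{l+1}-\pi_{l+1}\|\le k(l+1)N^{-0.45}.$$

By induction on $j$, every value computed in layer $j$ belongs to the support of $P^j$. Every possible history $\tau$ thus has $\pi_l(\tau)\ge b_0^{l+1}\ge N^{-0.01}$. Consequently,

$$\|\tilde\pi_{l+1}(\cdot\mid\tau)-P^{l+1}\|\le\frac{2\|\tilde\pi_{l+1}-\pi_{l+1}\|}{\pi_l(\tau)}\le N^{-0.4}.\tag{15}$$

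Fix a pattern, and let $u(\tau)$ be its mean under $\tilde\pi_{l+1}(\cdot\mid\tau)$. The last bit of the extra node has mean $g_l(m^l)$. Hence, on $E_l$,

$$\mathbb E[m^{l+1}\mid S^0,\dots,S^l]-g_l(m^l)=\sum_\tau(\hat\pi_l-\tilde\pi_l)(\tau)\,\big(u(\tau)-p_{l+1}^*\big)=O(N^{-0.8}).\tag{16}$$

*Step 3: coupling.* Put $Y_i^0=S_i^0$. Given the past, use independent auxiliary randomness to couple each $S_i^{l+1}$ maximally with a vector $Y_i^{l+1}$ of law $P^{l+1}$. The conditional joint law of these vectors does not depend on the past, so all the $Y_i^l$ are independent. Write $\bar Y^l$ for their average over $i$.

On $E_l$, Eq. (15) bounds the conditional variance of $m^{l+1}-\bar Y^{l+1}$ by $N^{-1.4}$. On the same event, $g_l(m^l)-p^*_{l+1}=\lambda(m^l-p_l^*)+O(N^{-0.9})$. Together with Eq. (16), this gives

$$m^{l+1}-p^*_{l+1}=\lambda(m^l-p_l^*)+(\bar Y^{l+1}-p^*_{l+1})+R_l,\qquad\|R_l\mathbf 1_{E_l}\|_{L^2}\le CN^{-0.7}.$$

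Summing, and bounding the tail of Eq. (13), we obtain

$$\big\|\big(\lambda^{-T_0}(m^{T_0}-p^*_{T_0})-\xi\big)\mathbf 1_{E_{T_0}}\big\|_{L^2}\le C\big(N^{-0.7}+\lambda^{-T_0}N^{-1/2}\big).$$

By Chebyshev's inequality, $|\xi|\le N^{-0.45}$ except with probability $CN^{-0.1}$. In that case Eq. (4) gives $\lambda^{-T_0}(G_{T_0}(p^*+\xi)-p^*_{T_0})=\xi+O(N^{-0.89})$. Markov's inequality now yields Eq. (14). ∎

The vector $\sqrt N\xi$ is a normalized sum of independent, identically distributed bounded vectors with covariance $\Sigma$. By the Berry–Esseen theorem and Chebyshev's inequality, for each small fixed $\zeta>0$,

$$N^{-1/2-\zeta}\le|\xi_\gamma|\le N^{-0.45}\qquad(\gamma\in\Gamma_*)\tag{17}$$

holds with probability at least $1-CN^{-\zeta}$.

### B. Beyond the tree regime

Put $\xi_\gamma=0$ for noncritical patterns, and $x_{l,\gamma}=G_l(p_\gamma+\xi_\gamma)$.

**Lemma 6.** *There is $T_2=O(\log N)$ such that, with probability at least $1-CN^{-c}$, for every pattern:*

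* *$|m^l-x_l|\le CN^{-c}$ for all $l\ge0$;*
* *$x_l$ is within $1/N$ of its endpoint for $l\ge T_2/2$;*
* *all bits of every layer $l\ge T_2+8$ equal that endpoint.*

*Moreover, $\mathbb E\,d^l_{\{1,2\}}\le CN^{-c}$ for $l\le T_2$.*

*Proof.* First take a critical pattern, and put $T_1=\lfloor0.3\log_\lambda N\rfloor$.

*Step 1: pinned circuits stay near the fixed point until $T_1$.* We claim that for any given $A$ with $|A|\le\sqrt N$ and any $l\le T_1$, with overwhelming probability,

$$|m_A^{l,\pm}-p_l^*|\le N^{-0.02}.\tag{18}$$

Choose sets $A=A_l\subset A_{l-1}\subset\dots\subset A_0$, adding $r=\lceil N^{0.67}\rceil$ nodes each time. Lemma 4(a) with $\eta=N^{-0.33}$ gives

$$m_{A_{j+1}}^{j+1,+}\le g_j(m_{A_j}^{j,+})+CN^{-0.33}\log N\qquad(j<l).$$

Hoeffding's inequality gives $|m^0-p^*|\le N^{-0.33}$. Within $N^{-0.02}$ of $p_j^*$, the slope of $g_j$ is at most $\lambda(1+CN^{-0.02})$. Since $g_j$ is nondecreasing, induction yields

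$$m_{A_j}^{j,+}-p_j^*\le C\lambda^jN^{-0.33}\log N\le N^{-0.02}.$$

The lower bound is symmetric.

*Step 2: the effect of pinning grows at rate $\lambda$.* Fix $s$, and let $D_l(K)=\|d_A^l\|_{L^s}$ for $|A|=K$. Equations (9) and (18) give, for $K+s\le\sqrt N$ and $l<T_1$,

$$D_{l+1}(K)\le\lambda(1+CN^{-0.02})D_l(K+s)+\frac{K+s+1}{N}.$$

The extra $1/N$ covers the failure of Eq. (18). Since $D_0=0$, iteration gives

$$D_l(K)\le C_s\,\frac{(K+l)\lambda^l}{N}\qquad(K\le N^{0.46},\ l\le T_1).\tag{19}$$

*Step 3: noise after $T_0$ is negligible.* Put $\Delta_{l+1}=m^{l+1}-g_l(m^l)$. Lemma 4(c) and Eq. (19) give $\mathbb E\Delta_l^2\le C(l+1)\lambda^l/N$ for $l\le T_1$. Hence

$$\mathbb E\sum_{T_0<l\le T_1}\lambda^{-l}|\Delta_l|\le C\lambda^{-T_0/3}N^{-1/2}.\tag{20}$$

*Step 4: escape from the fixed point.* Let $T_2=2\lceil C_2\log N\rceil$ for a large constant $C_2$. Let $K_0$ be the constant obtained from $1$ by applying $K\mapsto K+100(K+2)$ seven times. Define

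$$y^\pm_{T_1}=m^{T_1}\pm N^{-0.22},\qquad y^\pm_{l+1}=g_l(y_l^\pm)\pm3N^{-0.22}.$$

We claim that, with overwhelming probability,

$$y_l^-\le m_A^{l,-}\le m_A^{l,+}\le y_l^+\qquad\text{for all }|A|\le K_0,\ T_1\le l\le T_2.\tag{21}$$

For given $A$ and $l$, choose $A=A_l\subset\dots\subset A_{T_1}$, now adding $r=\lceil N^{0.45}\rceil$ nodes each time. By Eq. (19), $\|d^{T_1}_{A_{T_1}}\|_{L^s}\le C_sN^{-0.25}\log N$ for every $s$. So $d^{T_1}_{A_{T_1}}\le N^{-0.22}$ with overwhelming probability. Applying Lemma 4(a) along the chain, with $\eta=N^{-0.22}$, proves the claim for this $A$ and $l$. There are only polynomially many pairs $(A,l)$, so Eq. (21) follows.

Extend $y_l^\pm$ backwards by $y_l^\pm=m^l$ for $T_0\le l<T_1$, and consider their errors $\eta_l$ as in Lemma 2. The added terms of order $N^{-0.22}$ contribute at most $C\lambda^{-T_1}N^{-0.22}\le C'N^{-0.52}$ to the weighted sum. By Eqs. (14) and (20), there is $\zeta\in(0,0.01)$ such that

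$$\sum_{l\ge T_0}\lambda^{-l}\eta_l\le N^{-1/2-2\zeta}$$

with probability at least $1-CN^{-c}$. On this event every $\eta_l$ is at most $N^{-0.2}$. If Eq. (17) also holds, Lemma 2 applies with $\beta=N^{-\zeta}$ and gives

$$|y_l^\pm-x_l|\le CN^{-\zeta}\qquad(l\ge T_0).\tag{22}$$

For a noncritical pattern, repeat this step with $T_1$ replaced by $0$. Here $d_A^0=0$, and $|m^0-p_\gamma|\le N^{-0.22}$ with overwhelming probability. The last statement of Lemma 2 gives Eq. (22) for all $l\ge0$.

Equations (21) and (22) prove the first assertion up to time $T_2$. For critical patterns and $l<T_0$, it follows instead from Eqs. (4), (17) and (18). Equations (19), (21) and (22) also give the bound on $\mathbb E\,d^l_{\{1,2\}}$.

The second assertion follows from Eqs. (4) and (17) and Lemma 1 when $C_2$ is large. Between $T_2/2$ and $T_2$, the contraction of $G_2$ then brings $y^\pm_{T_2}$ within $CN^{-0.22}\le N^{-0.2}$ of the endpoint.

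*Step 5: exact agreement.* Suppose the endpoint is $0$; the other case is symmetric. We have shown that $M^{T_2}_{K_0}\le N^{-0.2}$. Apply Eq. (10) with $s=100(K+2)$, Markov's inequality, and a union bound over the sets of size $K$. For constant $K$ and deterministic $b$, this gives

$$\mathbb P\Big(M^l_{K+s}\le b,\ \ M_K^{l+1}>N^{0.01}\big(g_l(b)+\tfrac{K+s}N\big)\Big)\le N^{-2}.$$

Always $g_l(b)\le kb$, and $g_l(b)\le Cb^2$ for one parity of $l$. Two steps therefore replace a bound $b$ by $CN^{0.03}(b^2+1/N)$. Starting from $N^{-0.2}$, the bounds after two, four and six steps are $CN^{-0.37}$, $CN^{-0.71}$ and $CN^{-0.97}$.

By the choice of $K_0$, we thus have $M_1^l\le CN^{-0.96}$ at both $l=T_2+6$ and $l=T_2+7$. At one of these times $g_l$ has the quadratic bound. Summing Eq. (11) over $i$ shows that the next layer is zero except with probability $CN^{-0.92}$. A zero layer stays zero. The bounds just obtained also give the first assertion for $l>T_2$. ∎

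### C. Proof of Theorems 1 and 3

Lemma 5 gives part 1 of Theorem 3, and Lemma 6 gives part 3. For part 2, apply Lemma 4(c) to the indicator of each function and use the last statement of Lemma 6. With probability at least $1-CN^{-c}$,

$$\|\mu^0-\nu\|\le N^{-c},\qquad\|\mu^{l+1}-\mathcal T_l\mu^l\|\le N^{-c}\quad(l<T_2).\tag{23}$$

Work on the intersection of this event, the event of Lemma 6, and Eq. (17). We claim that

$$|\chi_\Lambda(\mu^l)|\le CN^{-c}\qquad(l\ge T_0,\ |\Lambda|\ge2).\tag{24}$$

If $\Lambda$ contains a noncritical pattern, its orbit is within $1/N$ of an endpoint from time $T_0$ on, and Eq. (6) applies.

Otherwise choose a fixed $l_0$ with $|P^{l_0}|_\Lambda\le\delta$. The maps $\mathcal T_l$ are Lipschitz, so Eq. (23) gives $|\mu^{l_0}|_\Lambda\le2\delta$. Let $t$ be the first time that $|x_{l,\gamma}-p_l^*|>\delta$ for some $\gamma\in\Lambda$. Then $T_0<t\le T_2/2$. For $l_0\le l<t$, Lemma 3 and Eq. (23) give inductively

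$$|\mu^{l+1}|_\Lambda\le\theta|\mu^l|_\Lambda+CN^{-c}\le2\delta.$$

This proves Eq. (24) for $T_0\le l\le t$. During the next $O(\log\log N)$ steps, the first bound of Lemma 3 loses only a power of $\log N$, which we absorb by decreasing $c$. After these steps the orbit that escaped stays within $1/N$ of its endpoint, and Eq. (6) applies. This proves the claim.

Equations (5) and (24) and Lemma 6 now give, uniformly in $L\ge T_0$,

$$\Big\|P^L_{N,\sigma}-\mathbb E\bigotimes_\gamma\mathrm{Bernoulli}\big(G_L(p_\gamma+\xi_\gamma)\big)\Big\|\le CN^{-c}.$$

The mass that the product law gives to a function $f$ is a product of monotone $[0,1]$-valued functions of the separate coordinates $\xi_\gamma$. Write each factor $\psi$ as $\int_0^1\mathbf 1[\psi>u]\,du$. The mass becomes a mixture of indicators of products of intervals, which are convex sets. By the Berry–Esseen theorem, replacing $\xi$ by $Z/\sqrt N$ costs at most $CN^{-1/2}$, whatever the value of $L$. This proves part 2.

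Neither $P^L$ nor $Q_N^L$ depends on $\sigma$, so Theorem 1 follows. ∎

## V. Large Depth and Specific Gates

### A. Proof of Corollary 4

Let $L-L_N\to-\infty$. Depths $L\le\varepsilon\log N$ are covered by part 1 of Theorem 3. For larger depths, $\lambda^L/\sqrt N\to0$, so Eq. (4) shows that $Q_N^L$ is within $o(1)$ of $\bigotimes_\gamma\mathrm{Bernoulli}(G_L(p_\gamma))$. By Lemma 3 and Eq. (5), the same is true of $P^L$.

Let $L-L_N\to+\infty$. Almost surely $Z_\gamma\ne0$ on $\Gamma_*$. By Eq. (4), the orbit of $p^*+Z_\gamma/\sqrt N$ leaves the $\delta$-neighborhood of $p^*_l$ at time $L_N+O(1)$, where the constant depends on $Z_\gamma$. Lemma 1 gives $G_L(p^*+Z_\gamma/\sqrt N)\to\mathbf 1[Z_\gamma>0]$. Dominated convergence and part 2 of Theorem 3 complete the proof. ∎

### B. Majority circuits: proof of Corollary 5

Here $p^*=1/2$, and $P^L$ tends to the uniform law by Lemma 3. The first limit follows from Corollary 4. By the same corollary, the second limit is the entropy of the signs of $Z$.

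Take two patterns at Hamming distance one. By Eq. (8), their correlation under $P^l$ satisfies

$$\rho_0=\frac{n-1}{n+1},\qquad\rho_{l+1}=\frac{3\rho_l+\rho_l^3}{4}.$$

Thus $\rho_l>0$ and $1-\rho_l\le(3/2)^l\cdot2/(n+1)$. By Eq. (1), the corresponding coordinates of $Z$ have correlation $R=\frac59\sum_l(4/9)^l\rho_l$. Hence

$$R>0,\qquad1-R\le\frac{10}{3(n+1)}.$$

Their signs differ with probability $e_n=\arccos(R)/\pi$. This is less than $1/2$, and at most $\sqrt{(1-R)/2}$. The chain rule for entropy along a spanning tree of the input cube gives the stated bound. ∎

### C. Two-input gates: proof of Proposition 2

Ten of the sixteen gates are monotone and are covered by Theorem 1. Up to exchanging the arguments and complementing all bits, the others are $z_1\wedge\neg z_2$ and XOR.

*The gate $z_1\wedge\neg z_2$.* Here $g(p)=p(1-p)$, so $g^{\circ h}(p)\to0$ for every $p$. Fix $h$. For $L\ge h$, let $v$ be the node reached from node $1$ by following the first wire $L-h$ times. Then $S^L_{1,\gamma}\le S^h_{v,\gamma}$.

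In the layer-dependent circuit, $v$ is independent of the first $h$ layers, so its depth-$h$ ancestry is a tree with probability $1-o(1)$. In the recurrent circuit, reveal the path of first wires from node $1$ until it closes. With probability $1-o(1)$ it has at most $N^{2/3}$ nodes and its cycle is longer than $h$. The other wires in the depth-$h$ ancestry of $v$ are unrevealed. They avoid the path and each other with probability $1-o(1)$, so this ancestry is again a tree.

In both architectures, therefore, the output function is nonzero with probability at most $\sum_\gamma g^{\circ h}(p_\gamma)+o(1)$, uniformly in $L\ge h$. Depths $L<h$ are covered by Step 1 of Lemma 5, which does not use monotonicity. Letting $N\to\infty$ and then $h\to\infty$ proves the claim.

*XOR.* In the layer-dependent circuit, each layer independently has probability $N^{-N}$ that the two wires of every node coincide. All bits are zero from then on. At fixed $N$, the output therefore tends to the zero function as $L\to\infty$.

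In the recurrent circuit, $S^L=W^LS^0$ over $\mathbb F_2$, where row $i$ of $W$ is the sum of the unit vectors indexed by the two wires of $i$. Let $B$ be the set of nodes whose row in $W^L$ is nonzero for all $L$. A zero row stays zero, so $B$ is the set of nonzero rows for all large $L$. It follows that each node of $B$ has a wire into $B$, and that no node outside $B$ has exactly one wire into $B$.

With $\beta=r/N$, the expected number of sets of size $r$ with these two properties is at most

$$\binom Nr(2\beta)^r\big(1-2\beta(1-\beta)\big)^{N-r}\le\frac{(2r)^r}{r!}e^{-2r(1-\beta)^2}.$$

Stirling's bound gives

$$\sum_{r\ge1}\frac{(2r)^re^{-2r}}{r!}\le2e^{-2}+\frac1{\sqrt{4\pi}}\sum_{r\ge2}(2/e)^r<0.85 .$$

By dominated convergence, there is $\beta_0>0$ such that $\mathbb P(1\le|B|\le\beta_0N)\le0.9$ for all $N$.

If $B$ is empty, then $W$ is nilpotent, and $\operatorname{tr}W^j=0$ for all $j\ge1$. Let $X_j$ be the number of directed cycles of $j$ wires. For any fixed set of lengths, the joint factorial moments of the $X_j$ converge to those of independent Poisson variables with means $2^j/j$. Cycles of bounded length are disjoint with probability $1-o(1)$. On that event, $\operatorname{tr}W\equiv X_1$ and $\operatorname{tr}W^j\equiv X_1+X_j\pmod2$ for the odd primes $j$ under consideration.

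Nilpotency thus forces each such $X_j$ to be even. These events are asymptotically independent, and each has limiting probability below $0.6$. Taking arbitrarily many primes shows that $\mathbb P(B=\emptyset)\to0$.

Hence $\mathbb P(1\in B)\ge0.1\beta_0-o(1)$. A nonempty sum modulo two of independent Bernoulli$(p_\gamma)$ bits equals $1$ with probability at least $\min(p_\gamma,1-p_\gamma)$. In the recurrent circuit, then,

$$\inf_L\mathbb P(S^L_{1,\gamma}=1)\ge\big(0.1\beta_0-o(1)\big)\min(p_\gamma,1-p_\gamma).$$

In the layer-dependent circuit the same probability tends to zero as $L\to\infty$. ∎
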